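# An Area Law for the Resolution of Synthetic Aperture Radar Imaging of Direction Dependent Reflectivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** To image scatterers with direction dependent reflectivity, synthetic aperture radar (SAR) splits the aperture into sub-apertures and fuses the resulting views, which share only the scatterer locations. We determine, up to absolute constants, the resolution that such fusion can achieve. For arbitrary reflectivities with dynamic range $M$, an area per scatterer of order $\log M$ resolution cells of one sub-aperture is sufficient and, in the worst case, necessary. More views do not shrink this area, but they allow its shape to change. In units where the cell is $1\times W$, the minimum separation drops from $W$ to $\sqrt{W\log M}$. We also find the sharp dependence on the number of scatterers and on their visibility, and show that the convex multiple measurement vector (MMV) reconstruction localizes at separation of order $\sqrt W$. For $V$ views with uncorrelated Gaussian reflectivities, the area needed to locate most scatterers is smaller than one cell by a factor of order $\sqrt V$, and this factor is optimal.

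## 1. Introduction

The cross-range resolution of SAR comes from adding echoes coherently over a long aperture. This presumes that each scatterer looks the same from all points of the flight path. Many scatterers do not, and a large literature on wide-angle SAR deals with the consequences [1, 15, 17]. The usual model takes the reflectivity to be constant on short sub-apertures. Each sub-aperture gives a coarse view of the scene, and the views have a common support.

Borcea, Moscoso, Papanicolaou and Tsogka [3] proposed to fuse these views by joint sparse, or MMV, optimization. Borcea and Kocyigit [2] bounded the error of this reconstruction by an interaction coefficient, and showed that the coefficient is smaller when the rows of the reflectivity matrix are orthogonal. Both papers work in a regime where all views have the same sensing matrix, and neither gives a lower bound. They leave open whether the resolution of a fused image is that of a sub-aperture, that of the whole aperture, or something in between.

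Other available results do not settle this. The analyses in [10, 15] concern point spread functions. Super-resolution theory for several snapshots [7, 14] uses one sensing operator. The theory for Fourier data on several lines [6, 13] uses amplitudes that are the same on every line. The far field splitting estimates of [8] allow direction dependence, but concern sources whose approximate locations are known. Sharp sample complexities for view dependent random amplitudes are known for random sensing matrices [16, 18], where there is no notion of distance.

We answer the question with matching upper and lower bounds. It turns out to depend on the number $W$ of range cells that the end of one cross-range cell sweeps through as the view moves along the aperture.

* If $W\ll1$, as in [2, 3], no method can guarantee a resolution appreciably better than that of one sub-aperture.
* If $W\gg1$, fusion gives an unbounded gain, governed by an area law. Separations $\Delta_1$ in range and $\Delta_2$ in cross-range are adequate when $\Delta_1\Delta_2\gtrsim W\log M$, and not below this level. This is our main result. It holds for any number of scatterers, off any grid, even if no single view resolves the scene.
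* If the reflectivities are uncorrelated, the critical area is of order $W/\sqrt V$.

Several tools are borrowed. Averaging interactions over directions is the idea behind Kaufman's proof of Marstrand's projection theorem [12]. Our first imaging function is built from Capon's estimator [5], and its analysis uses a Prony-type annihilating polynomial. The duality argument for MMV adapts the one in [2]. For uncorrelated reflectivities we correlate frequency bands, as in coherent interferometry [4], and use the high–low frequency splitting of [9]. The resulting number of views is quadratic in the number of scatterers per cell, as found for random matrices in [16].

Section 2 states the results for a dimensionless linear model. Section 3 derives this model for SAR and interprets the results. The proofs are collected in section 4, and section 5 is a summary.

## 2. Theory

We describe the model in section 2.1 and state the resolution theorems in section 2.2.

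Points of the plane are written $z=(x,y)$, and $|z|=\max\{|x|,|y|\}$. All distances refer to this norm. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We set $\operatorname{sinc}s=(\sin s)/s$ and $\widehat f(\zeta)=\int f(p)e^{-ip\cdot\zeta}dp$.

### 2.1. Preliminaries

Fix $W>0$ and an integer $V\ge2W$. Divide $[-1,1]$ into $V$ equal intervals, called views, with centers $t_v$. A *scene* is a finite set $\mathcal S=\{z_q\}\subset\mathbb R^2$ together with a matrix of reflectivities $X_{qv}\in\mathbb C$. The data in view $v$ are

$$
D_v(p)=\sum_qX_{qv}\,e^{-ip\cdot\zeta_{t_v}(z_q)}+N_v(p),\qquad \zeta_t(x,y)=\Big(x+ty,\ \frac yW\Big),\tag{2.1}
$$

for $p=(\xi,\eta)\in Q=[-1,1]^2$, where $N_v$ is noise. The resolution cell of one view is thus a parallelogram with width of order $1$, length of order $W$ and a tilt that depends on $v$.

It is convenient to have a continuum of tilts. For $t$ in view $v$, define

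$$
D^t(\xi,\eta)=D_v\big(\xi,\ \eta+W(t-t_v)\xi\big)=\sum_qX_{qv}e^{-ip\cdot\zeta_t(z_q)}+N^t(p),\qquad |p|\le\tfrac12 .\tag{2.2}
$$

This is determined by the data because $W|t-t_v|\le W/V\le1/2$. Shears preserve area, so $\|N^t\|_{L^2}\le\|N_v\|_{L^2}$.

A set is *$(\Delta_1,\Delta_2)$-separated* if any two of its points satisfy $|x-x'|\ge\Delta_1$ or $|y-y'|\ge\Delta_2$. We always take $\Delta_1\ge\Delta_2$, since the purpose of fusion is to reduce the cross-range separation $\Delta_2$. When $\Delta_1=\Delta_2=\Delta$, the set is called *$\Delta$-separated*.

### 2.2. Resolution theory

#### 2.2.1. Estimation of the support for arbitrary reflectivities

Let $M>1$, $\gamma\in(0,1]$ and $K\in\mathbb N\cup\{\infty\}$. A scene is *admissible* if

* $\mathcal S$ is $(\Delta_1,\Delta_2)$-separated and has at most $K$ points;
* $|X_{qv}|\le M$ for all $q$ and $v$;
* for each $q$, we have $|X_{qv}|\ge1$ in at least $\gamma V$ views.

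Noise is admissible if $\|N_v\|_{L^2(Q)}\le1/M$ for all $v$. Nothing else is assumed about the dependence on $v$, and the views in which a scatterer is visible are unknown.

Let $B=[-1/4,1/4]^2$. Define the Hankel operator on $L^2(B)$ and its regularized Capon function by

$$
(H_tg)(p)=\int_BD^t(p+p')g(p')\,dp',\qquad
\mathcal C_t(z)=\min\Big\{\|H_tg\|^2+M^{-2}\|g\|^2:\ \widehat g(\zeta_t(z))=1\Big\}.
$$

Explicitly, $1/\mathcal C_t(z)=\langle(H_t^\star H_t+M^{-2})^{-1}e,e\rangle$ with $e(p)=e^{ip\cdot\zeta_t(z)}$. We fuse the views by a vote:

$$
\widehat{\mathcal S}=\Big\{z:\ \operatorname{meas}\{t\in[-1,1]:\mathcal C_t(z)\ge1/M\}\ge\gamma\Big\}.\tag{2.3}
$$

**Theorem 2.1.** *There are absolute constants $M_0$, $C_0\ge1$ and $C_1\ge10C_0$ with the following property. Suppose that $M\ge M_0$ and*

$$
\Delta_1\Delta_2\ge C_1\min\Big\{\frac{W\log M}{\gamma},\ \frac K{\gamma^2}\Big\},\qquad
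\Delta_2\ge\frac{C_1}\gamma\log\frac{2\Delta_1}{\Delta_2}.\tag{2.4}
$$

*Then, for every admissible scene and all admissible noise,*

$$
\mathcal S\subset\widehat{\mathcal S}\subset\{z:\operatorname{dist}(z,\mathcal S)<C_0/\gamma\}.
$$

Thus every scatterer is found, there are no spurious ones, and the neighborhoods of different scatterers are disjoint. The proof is in section 4.2.

#### 2.2.2. Sharpness of the area law

The first condition in (2.4) cannot be improved in any of its parameters, whatever the method. This is proved in section 4.3.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Suppose that $M\ge M_0$, $\log M\le c\min\{\gamma W,\sqrt K\}$ and*

$$
\Delta_1\Delta_2\le c\min\Big\{\frac{W\log M}{\gamma},\ \frac K{\gamma^2}\Big\}.\tag{2.5}
$$

*Then there are two admissible scenes that, with admissible noise, give identical data. The first contains a scatterer at distance at least $c\min\{W\log M,K/\gamma\}$ from every scatterer of the second. If $K=\infty$, the scenes can be chosen so that the noise is as small as we wish.*

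Take $\Delta_1=\Delta_2=\Delta$ and parameters in the range of Theorem 2.2. The second condition in (2.4) then follows from the first, after enlarging the constant. Hence the resolution limit is

$$
\Delta\asymp\min\Big\{\sqrt{W\log M/\gamma},\ \sqrt K/\gamma\Big\}.\tag{2.6}
$$

The last statement of Theorem 2.2 shows that the logarithm is caused by the dynamic range and not by the noise. Strong scatterers placed on lines through a weak one can imitate it from a distance of order $\log M$ cells.

#### 2.2.3. The convex MMV reconstruction

Take any finite mesh that contains $\mathcal S$. For a matrix $Z$ with rows $Z_z$ indexed by the mesh, let $GZ$ be its noiseless data (2.1), and set

$$
\|Z_z\|^2=\frac1V\sum_v|Z_{zv}|^2,\qquad\|Z\|_{1,2}=\sum_z\|Z_z\|,\qquad\|D\|_F^2=\frac1V\sum_v\|D_v\|_{L^2(Q)}^2 .
$$

As in [2], let $X^\varepsilon$ minimize $\|Z\|_{1,2}$ subject to $\|GZ-D\|_F\le\varepsilon$, where $\|N\|_F\le\varepsilon$.

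**Theorem 2.3.** *Let $\mathcal S$ be $\Delta$-separated, with $1\le\Delta\le W$. Suppose that the rows $X_q$ are nonzero and $|X_{qv}|\le\kappa\|X_q\|$ for all $q,v$. Then*

$$
\big|\|X\|_{1,2}-\|X^\varepsilon\|_{1,2}\big|+\sum_{\operatorname{dist}(z,\mathcal S)\ge C\kappa^2}\|X^\varepsilon_z\|\le C\kappa\frac{\sqrt W}\Delta\|X\|_{1,2}+C\varepsilon\sqrt{|\mathcal S|}.\tag{2.7}
$$

The proof is in section 4.4. A single view needs separation of order $W$, by Proposition 3.1 below. So convex MMV imaging gains a factor of order $\sqrt W$ over imaging with one view, with no orthogonality assumption on the rows. Unlike Theorem 2.1, the estimate (2.7) is relative to the total reflectivity and does not protect weak scatterers.

#### 2.2.4. Uncorrelated reflectivities

Now let the $X_{qv}$ be independent, centered, circular complex Gaussian variables with variances $\sigma_q^2\in[1,2]$. Let the $N_v$ be independent circular Gaussian white noises, independent of $X$, with $\mathbb E|\langle N_v,f\rangle|^2=\varepsilon^2\|f\|^2$ and $0<\varepsilon\le1$.

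Fix smooth, even, nonnegative functions $\chi$ and $\beta$ with integral one, supported in $[-1/8,1/8]$ and $[-1,1]$ respectively. We form images from two disjoint frequency bands and correlate them:

$$
U_t^\pm(z)=\int D^t(p)\,\chi(\xi\mp\tfrac14)\chi(\eta)\,e^{ip\cdot\zeta_t(z)}dp,\qquad
I(z)=\int\beta(t)\,U_t^+(z)\overline{U_t^-(z)}\,dt .\tag{2.8}
$$

**Theorem 2.4.** *Let $\mathcal S$ be $\Delta$-separated, with $1\le\Delta\le W$, and put*

$$
\mathcal E=\frac1\Delta+\frac{W^2}{V\Delta^4}.
$$

*Then $\mathbb EI(z)=\sum_q\sigma_q^2\Phi(z_q-z)$, where $\Phi(0)=1$ and $|\Phi(z)|\le C(1+|z|)^{-3}$. Moreover:*

*(i) If $\mathcal P\supset\mathcal S$ is a finite $\Delta$-separated set, the rule "$z\in\mathcal S$ if and only if $|I(z)|\ge1/2$" misclassifies on average at most $C\mathcal E|\mathcal P|$ points of $\mathcal P$.*

*(ii) For any finite family $\mathcal F$ of squares of a grid of step $\Delta$,*

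$$
\sum_{\square\in\mathcal F}\mathbb E\sup_{z\in\square}|I(z)-\mathbb EI(z)|^2\le C\mathcal E\log^2(2\Delta)\,\big(|\mathcal F|+|\mathcal S|\big).
$$

Part (ii) needs no list of candidate locations. When $\mathcal E\log^2(2\Delta)$ is small, the image is uniformly close to a sum of sharp peaks on most squares of any window containing the scene.

**Theorem 2.5.** *Let $\Delta^4\le W^2/V$ and $\varepsilon>0$. There is a finite $\Delta$-separated set $\mathcal P$ with the following property. For every rule, even one that knows $\mathcal P$, there is a support $\mathcal S\subset\mathcal P$, with all $\sigma_q=1$, for which the rule misclassifies on average at least $|\mathcal P|/10$ points.*

Both theorems are proved in section 4.5. When $W^2\ge V$, they show that the critical area for locating most scatterers is $\Delta^2\asymp W/\sqrt V$. Each cell may then contain of order $\sqrt V$ scatterers.

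## 3. SAR imaging of direction dependent reflectivity

We first obtain (2.1) from the SAR data model, and then express the results in physical terms.

### 3.1. The data model

Consider a linear aperture of length $A$ at distance $L$ from the scene, divided into $V=A/a$ sub-apertures of length $a$. Let $c_o$ be the wave speed, $\omega_o$ the central frequency, $\lambda_o=2\pi c_o/\omega_o$ the wavelength and $b\le\omega_o$ the bandwidth. As in [2, 3], the reflectivity $\rho_{qv}$ is taken constant over the band and over each sub-aperture.

In the single scattering, plane wave approximation, a scatterer at range $r^\parallel$ and cross-range $r^\perp$ contributes $\rho_{qv}\exp[-ik(r^\parallel+\tau r^\perp)]$ to the data. Here $|\tau|\le A/(2L)$ is the slope of the line of sight. The range component $k$ of the two-way wave vector satisfies $|k-2\omega_o/c_o|\le b/c_o$. Introduce

$$
x=\frac{b\,r^\parallel}{c_o},\qquad y=\frac{bA\,r^\perp}{2c_oL},\qquad\tau=\frac{At}{2L},\qquad k=\frac b{c_o}(\Omega+\xi),\qquad\Omega=\frac{2\omega_o}b .
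$$

In sub-aperture $v$ the phase becomes

$$
(\Omega+\xi)(x+ty)=\Omega(x+t_vy)+\xi(x+t_vy)+\frac{\eta y}W,\qquad W=\frac V\Omega=\frac{Ab}{2a\omega_o},\tag{3.1}
$$

with $\eta=W(\Omega+\xi)(t-t_v)$. We absorb the first term by setting $X_{qv}=\rho_{qv}e^{-i\Omega(x_q+t_vy_q)}$. The pair $(\xi,\eta)$ fills the trapezoid $|\xi|\le1$, $|\eta|\le1+\xi/\Omega$, which we idealize as the square $Q$. This gives (2.1), and $V\ge2W$ because $\Omega\ge2$.

The cross-range resolution $\lambda_oL/(2a)$ of a sub-aperture corresponds to $y=\pi W$. That of the whole aperture, for isotropic scatterers, corresponds to $y=\pi W/V$.

### 3.2. What fusion can and cannot do

The following obstruction is proved in Appendix A.

**Proposition 3.1.** *Let $t_*\in[-1,1]$, $\alpha\ge0$ and $0<h<\pi/(\alpha+1/W)$. For every $\delta>0$ there are an integer $n$ and numbers $u_j$, $|j|\le n$, with $u_0=1$ and $|u_j|\le1$, such that the following holds. The scene with reflectivities $u_j$ at the points $jh(-t_*,1)$ has noiseless data bounded by $\delta$ in every view with $|t_v-t_*|\le\alpha$.*

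Start from a scene with reflectivities of modulus $2$ at the points with $j\ne0$, and add the $u_j$. This inserts a unit scatterer at the origin, keeps all moduli in $[1,3]$, and changes those data by at most $\delta$. With $\alpha=0$, we see that a single view fails at every separation below $\pi W$. With $t_*=0$ and $\alpha=1$, all the views together fail on a line of constant range at every separation below $\pi W/(1+W)$.

**A common sensing matrix.** The reduction to one matrix in [3, section 3.3] requires $|y|\ll1$ in a window that contains at least one cell. Hence $W\ll1$. No method can then guarantee to resolve cross-range separations below $(1+W)^{-1}\lambda_oL/(2a)$, however many views there are. The phases in the starting scene are free, so that scene may be isotropic, or have orthogonal rows if $V\ge2n$.

**A line of scatterers.** Let $W\ge1$, and let all scatterers have the same range. They are $(\Delta_1,\Delta_2)$-separated for every $\Delta_1$. Taking $\Delta_1=\max\{\Delta_2,W\log M\}$ in Theorem 2.1 shows that $\Delta_2\ge C_1\gamma^{-1}\log(2W\log M)$ suffices. Proposition 3.1 shows that $\Delta_2\ge\pi/2$ is needed. For fixed $\gamma$, the resolution is therefore $c_oL/(bA)$ up to a logarithm. This exceeds the coherent resolution $\lambda_oL/A$ by a factor of order $\omega_o/b$.

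**Two-dimensional scenes.** For $K=\infty$, Theorems 2.1 and 2.2 say that the physical area needed per scatterer is of order

$$
\frac{c_o}b\cdot\frac{\lambda_oL}a\cdot\frac{\log M}\gamma .
$$

It does not depend on $A$. The whole aperture determines how far cross-range separation can be traded for range separation. For uncorrelated reflectivities and $W^2\ge V$, the last factor is replaced by $\sqrt{a/A}$, in the sense of Theorems 2.4 and 2.5.

## 4. Proofs

Section 4.1 contains an estimate of the interaction between scatterers, averaged over the views. It is used in sections 4.2 and 4.4. Besides the Paley–Wiener and Shannon sampling theorems, we use the Plancherel–Pólya inequality in the following form. If $h\in L^2(\mathbb R^2)$ has spectrum in $[-1,1]^2$, and every unit square contains at most $n$ of the points $\zeta_j$, then

$$
\sum_j|h(\zeta_j)|^2\le Cn\|h\|_{L^2}^2 .\tag{4.1}
$$

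This follows by writing $h=h*k$ for a fixed Schwartz function $k$ and using $|h|^2\le\|k\|_{L^1}\,|h|^2*|k|$.

### 4.1. A basic lemma

For $R>0$ define

$$
\ell(s)=\log\big(1+R^2/s^2\big),\qquad\Lambda_R(s,u)=\ell(s)\big(1+u^2/R^2\big)^{-2}.
$$

**Lemma 4.1.** *For $z\ne0$ we have $\int_{-1}^1\Lambda_R(\zeta_t(z))\,dt\le CR/|z|$. If $\mathcal S$ is $(\Delta_1,\Delta_2)$-separated and all its points satisfy $|z|\ge r_o$, where $0<r_o\le\Delta_2$, then*

$$
\sum_{z\in\mathcal S}\int_{-1}^1\Lambda_R(\zeta_t(z))\,dt\le CR\left[\frac1{r_o}+\frac{\log(2\Delta_1/\Delta_2)}{\Delta_2}+\min\Big\{\frac{RW}{\Delta_1\Delta_2},\sqrt{\frac{|\mathcal S|}{\Delta_1\Delta_2}}\Big\}\right].\tag{4.2}
$$

*Proof.* Let $f(x,y)=\int_{-1}^1\ell(x+ty)\,dt$. Since $\int_{\mathbb R}\ell=2\pi R$, we have $f\le2\pi R/|y|$. If $|x|\ge2|y|$, then $f\le2\ell(x/2)\le8R/|x|$. These two bounds give the first claim.

Cut the plane into the central layer $|y|<\Delta_2/2$ and the layers $j\Delta_2/2\le\pm y<(j+1)\Delta_2/2$, $j\ge1$. Within a layer, the abscissas of the points are at least $\Delta_1$ apart.

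In the central layer, at most three points have $|x|\le\Delta_1$, and they contribute at most $CR/r_o$. The others contribute at most $4\sum_{k\ge1}\ell(k\Delta_1/2)\le CR/\Delta_1\le CR/r_o$.

In layer $j$, put $Y=(j+1)\Delta_2/2$. Since $Y/2\le|y|\le Y$,

$$
f(x,y)=\frac1{|y|}\int_{-|y|}^{|y|}\ell(x+s)\,ds\le2f(x,Y).
$$

The function $f(\cdot,Y)$ is even and decreasing in $|x|$. Its maximum is at most $2\pi R/Y$ and its integral is $4\pi R$. Hence the layer contributes at most

$$
CR\Big(\frac1{j\Delta_2}+\frac1{\Delta_1}\Big)\Big(1+\frac{j^2\Delta_2^2}{4R^2W^2}\Big)^{-2}.
$$

The layers with $j\le\Delta_1/\Delta_2$ give the logarithmic term in (4.2). For the remaining layers the first bracket is at most $2/\Delta_1$, so their sum is at most $CR^2W/(\Delta_1\Delta_2)$.

Alternatively, the remaining layers with $j\Delta_2/2\le Y_0$ contribute at most $CRY_0/(\Delta_1\Delta_2)$, and each point beyond them contributes at most $2\pi R/Y_0$. The choice $Y_0=\sqrt{|\mathcal S|\Delta_1\Delta_2}$ gives the other term of the minimum. ∎

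### 4.2. Proof of Theorem 2.1

Set $T=\lceil\log M\rceil$ and $R=44T$. We first show that a small interaction yields a filter that removes the other scatterers, however they cluster in the given view.

**Lemma 4.2.** *Let $M\ge M_0$, and let finitely many points $\zeta_q=(s_q,u_q)$ satisfy $\sum_q\Lambda_R(\zeta_q)\le T/100$. Then there is $f\in L^2(B)$ with*

$$
\widehat f(0)=1,\qquad\|f\|\le M^{1/8},\qquad\sum_q|\widehat f(\zeta_q)|\le M^{-3}.\tag{4.3}
$$

*Proof.* Call $q$ near if $|\zeta_q|\le R$. For such $q$ we have $s_q\ne0$ and

$$
4\Lambda_R(\zeta_q)\ge\log(1+R/|s_q|)\ge\log2 .
$$

So there are at most $T$ near points, and $\prod_{\rm near}(1+R/|s_q|)\le e^{T/25}$. Define

$$
F(s,u)=w(s)w(u)\prod_{q\ \rm near}\Big(1-\frac s{s_q}\Big),\qquad w(s)=\operatorname{sinc}^{4T}\Big(\frac s{16T}\Big).
$$

Write $\langle s\rangle=\max\{1,|s|/R\}$. The product is bounded by $e^{T/25}\langle s\rangle^T$. We have $|w|\le1$, and $|w(s)|\le e^{-4T}\langle s\rangle^{-4T}$ for $|s|>R$, because $44/16>e$. Therefore

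$$
|F(s,u)|\le e^{T/25}\langle s\rangle^{-2}\langle u\rangle^{-4},
$$

with an additional factor $e^{-4T}$ when $|(s,u)|>R$.

The function $F$ has exponential type $1/4$ in each variable. By the Paley–Wiener theorem, $F=\widehat f$ with $f\in L^2(B)$, and $\|f\|\le CRe^{T/25}\le M^{1/8}$ if $M_0$ is large. Clearly $F(0)=1$, and $F$ vanishes at the near points. Finally, $\langle s\rangle^{-2}\langle u\rangle^{-4}\le6\Lambda_R(s,u)$, so

$$
\sum_q|F(\zeta_q)|\le e^{-4T+T/25}\,\frac{6T}{100}\le e^{-3T}\le M^{-3}.\qquad∎
$$

Let $z$ either belong to $\mathcal S$ or be at distance at least $r_o=C_0/\gamma$ from $\mathcal S$. Put

$$
E(t)=\sum_{z_q\ne z}\Lambda_R(\zeta_t(z_q-z)).
$$

We have $r_o\le\Delta_2$ by (2.4). Lemma 4.1 and (2.4) give

$$
\int_{-1}^1E(t)\,dt\le C\gamma T\big(C_0^{-1}+C_1^{-1/2}\big)<\gamma T/100
$$

for large $C_0$ and $C_1$. Call $t$ good if $E(t)\le T/100$. The other values of $t$ form a set of measure less than $\gamma$.

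Fix a good $t$, in view $v$, and write $\zeta=\zeta_t(z)$ and $\zeta_q=\zeta_t(z_q)$. After a modulation, Lemma 4.2 gives $f$ with $\widehat f(\zeta)=1$, $\|f\|\le M^{1/8}$ and $\sum_{z_q\ne z}|\widehat f(\zeta_q)|\le M^{-3}$. By (2.2),

$$
(H_tg)(p)=\sum_qX_{qv}\,\widehat g(\zeta_q)\,e^{-ip\cdot\zeta_q}+(H^Ng)(p),\tag{4.4}
$$

where $H^N$ has kernel $N^t(p+p')$. The area of $B$ is $1/4$. So the Hilbert–Schmidt norm of $H^N$ is at most $1/(2M)$, each exponential has norm $1/2$, and $|\widehat g|\le\|g\|/2$.

Suppose that $z\notin\mathcal S$. Then (4.4) gives

$$
\|H_tf\|\le\tfrac12M^{-2}+\tfrac12M^{-7/8}\le M^{-7/8}.
$$

Hence $\mathcal C_t(z)\le2M^{-7/4}<1/M$ for every good $t$, and $z\notin\widehat{\mathcal S}$.

Suppose that $z=z_j\in\mathcal S$ and $|X_{jv}|\ge1$. For any $g$ with $\widehat g(\zeta)=1$, multiply (4.4) by $f$ and integrate:

$$
\int_Bf\,H_tg=X_{jv}+\sum_{q\ne j}X_{qv}\widehat g(\zeta_q)\widehat f(\zeta_q)+\int_Bf\,H^Ng .
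$$

It follows that

$$
1\le M^{1/8}\|H_tg\|+\tfrac12M^{-2}\|g\|+\tfrac12M^{-7/8}\|g\|\le M^{1/8}\big(\|H_tg\|+\|g\|/M\big).
$$

Hence $\mathcal C_t(z)\ge\frac12M^{-1/4}\ge1/M$. The views with $|X_{jv}|\ge1$ have total length at least $2\gamma$, so the good $t$ in them have measure more than $\gamma$. Thus $z\in\widehat{\mathcal S}$. ∎

### 4.3. Proof of Theorem 2.2

We build a star of lines through the origin, such that in many views one of the lines imitates a scatterer at the origin.

*One line.* We may assume $M_0\ge4\cdot55^2$. Let $n\ge1$ be the largest integer with $55^{2n}\le M/4$. Then $n\le\log M$ and $M\le55^{6n}$. For $\delta\in[1/4,3/4)$ define

$$
F(\nu)=\operatorname{sinc}^{4n}\Big(\frac\nu{4n}\Big)\prod_{\nu'\in\delta+\mathbb Z,\ |\nu'|<n}\Big(1-\frac\nu{\nu'}\Big).
$$

The product has $2n$ factors, and $\prod|\nu'|\ge(n!/4^n)^2\ge(n/11)^{2n}$. Using $|\nu-\nu'|\le|\nu|+n$, we get

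$$
|F(\nu)|\le55^{2n}\min\{1,4n/|\nu|\}^{2n}.\tag{4.5}
$$

For $|\theta|\le2$, the function $F(\nu)e^{-i\theta\nu}$ is in $L^2$ and has spectrum in $[-3,3]\subset[-\pi,\pi]$. The sampling formula on $\delta+\mathbb Z$, evaluated at $0$, reads

$$
1=\sum_{\nu\in\delta+\mathbb Z}c_\nu e^{-i\theta\nu},\qquad c_\nu=F(\nu)\operatorname{sinc}(\pi\nu).
$$

Here $c_\nu=0$ for $|\nu|<n$, and $|c_\nu|\le M/4$. We bound the tail using (4.5) and $|\operatorname{sinc}\pi\nu|\le1/(\pi|\nu|)$. For every integer $r\ge55^4$ this gives

$$
\Big|1-\sum_{n<|\nu|<4nr}c_\nu e^{-i\theta\nu}\Big|\le(55/r)^{2n}\le1/M,\qquad|\theta|\le2 .\tag{4.6}
$$

*The star.* Take $r=55^4$ if $K<\infty$, and any integer $r\ge55^4$ otherwise. Set

$$
J=\Big\lfloor\min\Big\{2\gamma W,\frac{K-1}{8nr}\Big\}\Big\rfloor,\qquad\alpha=\frac{2\gamma}J,\qquad h=\frac1\alpha .
$$

If $c$ is small enough, the hypothesis on $\log M$ gives $J\ge n$ and $J\ge c'\min\{\gamma W,K/n\}$, with an absolute constant $c'$ independent of $c$. Since $n\asymp\log M$, the hypothesis (2.5) then gives

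$$
\Delta_1\Delta_2\le\frac{nJ}{16\gamma^2}=\frac{nh^2}{4J}\le\frac{h^2}4 .\tag{4.7}
$$

In particular $\Delta_2\le h/2$, so the integer $d=\lfloor h/(2\Delta_2)\rfloor$ is positive and at least $h/(4\Delta_2)$. For $k=1,\dots,J$ let

$$
\tau_k=-1+\frac{2k-1}J,\qquad\delta_k=\frac14+\frac{k\bmod d}{2d}.
$$

Line $k$ consists of the points $h\nu(-\tau_k,1)$ with $\nu\in\delta_k+\mathbb Z$ and $n<|\nu|<4nr$. Including the origin, there are at most $8nrJ+1\le K$ points.

*Separation.* Distinct ordinates on the lines differ by at least $h/(2d)\ge\Delta_2$. Two points with the same ordinate lie on lines whose indices differ by a nonzero multiple of $d$. By (4.7), their abscissas differ by at least

$$
\frac{2d}J\,nh\ge\frac{nh^2}{2J\Delta_2}\ge\Delta_1 .
$$

All points of the lines have $|y|\ge nh\ge\Delta_2$, so they are also separated from the origin. Moreover, $nh=nJ/(2\gamma)\ge c\min\{W\log M,K/\gamma\}$.

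*The two scenes.* Say that line $k$ covers view $v$ if $|t_v-\tau_k|\le\alpha$. Note that $\alpha\ge1/W\ge2/V$. If $\gamma\ge1/2$, every view is covered. Otherwise the intervals $[\tau_k-\alpha,\tau_k+\alpha]$ are disjoint subsets of $[-1,1]$, and each contains at least $\alpha V-1\ge\alpha V/2$ of the $t_v$. In both cases at least $\gamma V$ views are covered.

If line $k$ covers view $v$, the phase in (2.1) of its point with parameter $\nu$ is $\theta\nu$, where

$$
\theta=h\big[\xi(t_v-\tau_k)+\eta/W\big],\qquad|\theta|\le2h\alpha=2 .
$$

In the first scene, give all points of the lines reflectivity $M/2$. Give the origin reflectivity $1$ in the covered views and $0$ in the others. In the second scene, remove the origin and, in each covered view, add the coefficients $c_\nu$ for $\delta=\delta_k$ on one covering line $k$.

The reflectivities on the lines have moduli in $[M/4,3M/4]$, so both scenes are admissible. By (4.6), their noiseless data differ by at most $2(55/r)^{2n}\le2/M$ in $L^2(Q)$, in every view. The average of the two data sets is therefore produced by either scene with admissible noise. When $K=\infty$, this noise tends to zero as $r\to\infty$. ∎

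### 4.4. Proof of Theorem 2.3

Put $\mu=\kappa\sqrt W/\Delta$. We regard rows as step functions of $t$, so that their norm is that of $L^2([-1,1],dt/2)$. Let $\widetilde X_q=X_q/\|X_q\|$. Let $\psi=\widehat\chi$, with $\chi$ as in (2.8), and $\Psi(s,u)=\psi(s)\psi(u)$. Then $\Psi$ is real and $|\Psi|\le\Psi(0)=1$. Both $|\Psi|$ and the indicator of $\{|\zeta|\le1\}$ are bounded by $C\Lambda_1$.

Let $n(z)$ be the index of a scatterer nearest to $z$. The others are at distance at least $\Delta/2$ from $z$. Lemma 4.1 with $R=1$ and the assumption $\Delta\le W$ give

$$
\sum_{q\ne n(z)}\int_{-1}^1\Lambda_1(\zeta_t(z-z_q))\,dt\le CW/\Delta^2 .\tag{4.8}
$$

Call $q$ isolated at $t$ if $|\zeta_t(z_j-z_q)|>1$ for all $j\ne q$. By (4.8), each $q$ is isolated outside a set of $t$ of measure at most $CW/\Delta^2$. Define

$$
\Theta_z(t)=\sum_{q\text{ isolated at }t}\widetilde X_q(t)\,\Psi(\zeta_t(z-z_q)).
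$$

The points $\zeta_t(z_q)$ in this sum are $1$-separated, so the sum of the corresponding $|\Psi|$ is at most $C$. Together with (4.8), this shows that the terms with $q\ne n(z)$ add up to a function of norm at most $C\mu$. The term with $q=n(z)$ has norm at most $\min\{1,C\kappa|z-z_{n(z)}|^{-1/2}\}$, by the first claim of Lemma 4.1. Consequently,

$$
\|\Theta_{z_q}-\widetilde X_q\|\le C\mu,\qquad\|\Theta_z\|\le1+C\mu,\qquad\|\Theta_z\|\le\tfrac12+C\mu\ \text{ if }\operatorname{dist}(z,\mathcal S)\ge C\kappa^2 .\tag{4.9}
$$

Consider the linear functional $\mathfrak L(Z)=\sum_z\langle Z_z,\Theta_z\rangle$. For $t$ in view $v$, the function

$$
h_t(\zeta)=\sum_zZ_z(t)\Psi(\zeta_t(z)-\zeta)=\int(GZ)^t(p)\chi(\xi)\chi(\eta)e^{ip\cdot\zeta}dp
$$

has $L^2$ norm at most $C\|(GZ)_v\|_{L^2}$. Apply (4.1) to its values at the isolated points, and then the Cauchy–Schwarz inequality in $q$ and $t$. This gives $|\mathfrak L(Z)|\le C\sqrt{|\mathcal S|}\,\|GZ\|_F$.

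Let $e$ denote the sum on the left of (2.7). Since $\|G(X-X^\varepsilon)\|_F\le2\varepsilon$, the bounds (4.9) give

$$
(1-C\mu)\|X\|_{1,2}\le\operatorname{Re}\mathfrak L(X)\le(1+C\mu)\|X^\varepsilon\|_{1,2}-\tfrac12e+C\varepsilon\sqrt{|\mathcal S|}.
$$

The matrix $X$ is feasible, so $\|X^\varepsilon\|_{1,2}\le\|X\|_{1,2}$, and (2.7) follows. ∎

### 4.5. Proofs for uncorrelated reflectivities

**Proof of Theorem 2.4.** *The mean.* With $\psi=\widehat\chi$ and $(s_q,u_q)=\zeta_t(z_q-z)$, we have

$$
U_t^\pm(z)=\sum_qX_{qv}e^{\mp is_q/4}\psi(s_q)\psi(u_q)+\text{noise}.
$$

The two noise terms are uncorrelated, because the bands are disjoint. This gives the formula for $\mathbb EI$, with

$$
\Phi(x,y)=\psi^2(y/W)\int(\chi*\chi)(\xi-\tfrac12)\,\widehat\beta(\xi y)\,e^{-i\xi x}d\xi .
$$

Clearly $\Phi(0)=1$. The integrand is supported in $1/4\le\xi\le3/4$. There, $\widehat\beta(\xi y)$ and its first three $\xi$-derivatives are bounded by $C(1+|y|)^{-3}$. Integration by parts gives $|\Phi|\le C(1+|x|)^{-3}(1+|y|)^{-3}$.

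*The variance.* Let $m_t(z)=\sum_q\psi^2(s_q)\psi^2(u_q)$, a smoothed count of the scatterers in the cell of $z$. The $U_t^\pm(z)$ are Gaussian with variance at most $C(1+m_t(z))$. Different views are independent and have length $2/V$. By the Cauchy–Schwarz inequality on each view,

$$
\operatorname{Var}I(z)\le\frac CV\int_{-1}^1\big(1+m_t(z)^2\big)dt .\tag{4.10}
$$

Any $\Delta\times1$ rectangle in the $\zeta$-plane contains the images under $\zeta_t$ of at most $6W/\Delta$ points of a $\Delta$-separated set. Indeed, the squares of side $\Delta$ centered at these points do not overlap, and they lie in a parallelogram of area $3\Delta\cdot2W$.

Fix an even Schwartz function $k$ with $\widehat k=1$ on $[-1,1]$. Split $\psi^2=\varphi_0+\varphi_1$, where $\varphi_0$ is the convolution of $\psi^2$ with $\Delta^{-1}k(\cdot/\Delta)$. Then $|\varphi_0(s)|\le C\Delta^{-1}(1+|s|/\Delta)^{-2}$, while $\widehat\varphi_1$ is bounded and supported in $1/\Delta\le|\xi|\le1$. The count above gives

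$$
m_t(z)\le CW/\Delta^2+|h_t(\zeta_t(z))|,\qquad h_t(s,u)=\sum_q\varphi_1(s-x_q-ty_q)\,\psi^2(u-y_q/W).\tag{4.11}
$$

Let $S(\xi,\xi')=\sum_qe^{-i(\xi x_q+\xi'y_q)}$. For $r\ge1/\Delta$,

$$
\int_{[-r,r]^2}|S|^2\le C\int_{\mathbb R^2}|S|^2\operatorname{sinc}^2\Big(\frac\xi{2r}\Big)\operatorname{sinc}^2\Big(\frac{\xi'}{2r}\Big)\le Cr^2|\mathcal S|,
$$

because the Fourier transform of the weight vanishes at all nonzero differences $z_q-z_j$.

Now use Plancherel's theorem and replace $t$ by the variable $\xi'=t\xi+\eta/W$. On the spectrum of $h_t$ we have $|\eta|/W\le1/\Delta\le|\xi|$, so $|\xi'|\le2|\xi|$. Summing over dyadic ranges of $|\xi|$, we obtain

$$
\int_{-1}^1\|h_t\|_{L^2}^2dt\le C\int_{1/\Delta\le|\xi|\le1}\int_{|\xi'|\le2|\xi|}|S(\xi,\xi')|^2\,\frac{d\xi'\,d\xi}{|\xi|}\le C|\mathcal S| .\tag{4.12}
$$

Let $\mathcal P$ be any $\Delta$-separated set, with weights $0\le a_z\le1$. Combine (4.10)–(4.12) with (4.1), in which $n\le6W/\Delta$. Since $\Delta\le W\le V$,

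$$
\sum_{z\in\mathcal P}a_z\operatorname{Var}I(z)\le\frac CV\Big[\Big(1+\frac{W^2}{\Delta^4}\Big)\sum_za_z+\frac W\Delta|\mathcal S|\Big]\le C\mathcal E\Big(\sum_za_z+|\mathcal S|\Big).\tag{4.13}
$$

*Part (i).* Let $\sigma_z^2$ be the variance of the reflectivity at $z\in\mathcal P$, which is zero off $\mathcal S$. The decay of $\Phi$ gives $|\mathbb EI(z)-\sigma_z^2|\le C\Delta^{-3}$. A misclassification at $z$ forces $|I(z)-\sigma_z^2|\ge1/2$. The claim follows from Chebyshev's inequality and (4.13).

*Part (ii).* The field $Y=I-\mathbb EI$ has spectrum in $[-1,1]^2$, so it equals its convolution with a fixed Schwartz function. Put $m=2+\log\Delta$. The Hölder and Cauchy–Schwarz inequalities give

$$
\sup_\square|Y|^2\le C\sum_{\square'}\big(1+\operatorname{dist}(\square,\square')/\Delta\big)^{-3}\|Y\|_{L^m(\square')}^2,
$$

where $\square'$ runs over all squares of the grid. Each $Y(z)$ is a quadratic Gaussian functional. By hypercontractivity [11, Theorem 5.10], $(\mathbb E|Y(z)|^m)^{1/m}\le Cm(\mathbb E|Y(z)|^2)^{1/2}$. Since $\Delta^{4/m}\le e^4$, Jensen's inequality gives

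$$
\mathbb E\|Y\|_{L^m(\square')}^2\le Cm^2\max_{\square'}\operatorname{Var}I .
$$

Choose a maximizer in each square. These points fall into four $\Delta$-separated classes. After summing over $\square\in\mathcal F$, their weights are at most $C$ and add up to at most $C|\mathcal F|$. Applying (4.13) to each class completes the proof. ∎

**Proof of Theorem 2.5.** Fix a view. The signature of a point $z$ in (2.1) is $g_z=e^{-i\omega\cdot z}$, where $\omega=(\xi,t_v\xi+\eta/W)$ ranges over a centered parallelogram $\Pi$ of area $4/W$. We first represent $g_0$ by other lattice signatures with small coefficients.

Let $\Gamma=(\pi/\Delta)\mathbb Z^2$. Two vectors of $2\Pi$ have determinant at most $8/W$ in modulus. This is less than $\pi^2/\Delta^2$, because $\Delta^2\le W$. So the points of $\Gamma\cap2\Pi$ are multiples of one vector of $\Gamma$, and they meet at most two of the four classes of $\Gamma/2\Gamma$.

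Choose $\omega_*\in\Gamma$ in another class, and let $E=\Pi+2\Gamma$. Then $E$ and $E+\omega_*$ are disjoint. The function $U=1_E-1_{E+\omega_*}$ is $2\Gamma$-periodic, equals $1$ on $\Pi$, and changes sign under translation by $\omega_*$. Its Fourier series $\sum_{z\in\Delta\mathbb Z^2}u_ze^{-i\omega\cdot z}$ therefore satisfies

$$
u_z=0\ \text{ for }z\in2\Delta\mathbb Z^2,\qquad\sum_z|u_z|^2\le2\cdot\frac4W\Big(\frac\Delta{2\pi}\Big)^2<\frac{\Delta^2}{4W}.
$$

Truncate the series at a radius $R_0$ that is large enough for all the views, and multiply by $g_{z_0}$. For every $z_0$ we get

$$
g_{z_0}=\sum_{|z|\le R_0}u_zg_{z_0+z}+e,\qquad\sum_z|u_z|^2+\frac{\|e\|_{L^2(Q)}^2}{\varepsilon^2}\le\frac{\Delta^2}{4W}.\tag{4.14}
$$

Let $\mathcal P=\Delta\mathbb Z^2\cap[-R,R]^2$. Occupy the sites in $2\Delta\mathbb Z^2$ independently with probability $1/2$, and occupy all the other sites. Take $z_0\in2\Delta\mathbb Z^2$ with $|z_0|\le R-R_0$, and condition on the state of all other sites.

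In each view, the projection of the data on the span of $\{g_z\}_{z\in\mathcal P}$ is a sufficient statistic. It is Gaussian, with covariance $\Sigma$ if $z_0$ is empty and $\Sigma+g_{z_0}g_{z_0}^\star$ if it is occupied. The sites with nonzero coefficients in (4.14) are always occupied. By the Cauchy–Schwarz inequality,

$$
|\langle g_{z_0},f\rangle|^2\le\frac{\Delta^2}{4W}\langle\Sigma f,f\rangle\quad\text{for all }f,\qquad\text{so}\qquad\vartheta:=\langle\Sigma^{-1}g_{z_0},g_{z_0}\rangle\le\frac{\Delta^2}{4W}.
$$

The Kullback–Leibler divergence of the occupied law from the empty one is $\vartheta-\log(1+\vartheta)\le\vartheta^2/2$ in each view. Over all views it is at most $V\Delta^4/(32W^2)\le1/32$. By Pinsker's inequality the total variation distance is at most $1/8$, so every rule errs at $z_0$ with probability at least $7/16$.

As $R\to\infty$, such sites make up a fraction of $\mathcal P$ that tends to $1/4$. Since $7/64>1/10$, the expected number of errors exceeds $|\mathcal P|/10$ for large $R$. The same then holds for some fixed support. ∎

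## 5. Summary

We determined the resolution limit of SAR imaging with reflectivities that change from one sub-aperture to the next. For arbitrary reflectivities, fusion helps only when the resolution cells of the views have different orientations. It then obeys an area law: each scatterer needs of order $\gamma^{-1}\log M$ cells of a sub-aperture, or less if there are few scatterers. A vote among Capon functions attains this limit, and star-shaped scenes show that no method does better. Uncorrelated reflectivities reduce the area to order $V^{-1/2}$ cells.

The results concern the piecewise constant, plane wave model (2.1), and we did not optimize the constants. Two questions remain open. We do not know whether $\ell_{1,2}$ minimization finds every weak scatterer at the separation (2.6). Nor do we know whether, for uncorrelated reflectivities, all scatterers rather than most can be found within a logarithmic factor of the limit in Theorem 2.5.

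## Appendix A. Proof of Proposition 3.1

In the views considered, the phase in (2.1) of the point $jh(-t_*,1)$ is $j\theta$, where

$$
\theta=h[\xi(t_v-t_*)+\eta/W],\qquad|\theta|\le\theta_0=h(\alpha+1/W)<\pi .
$$

Take $u_j=(-1)^j\binom{2n}{n+j}\big/\binom{2n}n$. Then $u_0=1$, $|u_j|\le1$, and

$$
\Big|\sum_{|j|\le n}u_je^{-ij\theta}\Big|=\frac{4^n\sin^{2n}(\theta/2)}{\binom{2n}n}\le(2n+1)\sin^{2n}(\theta_0/2),
$$

which tends to zero as $n\to\infty$. ∎
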